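\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hd}{\widehat d}
\newcommand{\out}{\theta_{\mathrm{out}}}
\allowdisplaybreaks

\title{Direction-oriented Multi-objective Learning without Bias:\\ Exact Conflict Avoidance from $\epsilon^{-3}$ Expected Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic methods for multi-objective optimization (MOO) aim to reach a Pareto stationary point while their expected updates follow the conflict-avoidant (CA) direction. Xiao, Ban and Ji proved that $\tO(K^3\epsilon^{-6})$ samples for each of $K$ objectives give an $\epsilon$-accurate point and a CA distance of order $\epsilon$. Later results give $\tO(\epsilon^{-4})$ when the distance is averaged over iterations. Under the assumptions of Xiao, Ban and Ji, we give a multilevel method whose CA distance is \emph{exactly zero} at every iteration and which uses $\cO(\epsilon^{-3}\log K)$ samples per objective in expectation. Like their method, it makes every regularized objective descend in expectation at every step, up to a tolerance $\epsilon$. For methods with this descent property and $K\ge3$, we show that a CA distance $\delta\lesssim\sqrt\epsilon$ costs $\Theta(\epsilon^{-1}(\delta+\epsilon)^{-2})$ expected samples, up to a factor $\log K$. We also show that a deterministic sample budget cannot go below $\widetilde\Omega(\epsilon^{-4})$, and that $\cO(\epsilon^{-2}\log K)$ expected samples suffice if the descent property is given up.
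\end{abstract}

\section{Introduction}
Multi-task learning and learning under several criteria require one model to do well on several losses at once. We study the stochastic MOO problem
\begin{align}\label{MOO}
\min_{\theta\in\R^m}\big(L_1(\theta),\dots,L_K(\theta)\big),\qquad L_i(\theta)=\E_\xi[L_i(\theta;\xi)],
\end{align}
with $K\ge2$ smooth, possibly nonconvex objectives. The multiple gradient descent algorithm (MGDA)~\citep{fliege,desideri} steps against the shortest convex combination of the gradients. This vector is called the CA direction. It is a nonlinear function of the gradients, so unbiased stochastic gradients give a biased direction. The norm of the bias is the \emph{CA distance}.

Xiao, Ban and Ji~\citep{xiao} introduced a direction-oriented extension of MGDA and a stochastic algorithm for it, SDMGrad. Their main result (Theorem~1 and Corollary~1) brings both the squared stationarity measure and the CA distance to order $\epsilon$ with $\tO(K^3\epsilon^{-6})$ samples per objective. Two better bounds follow from later work on the mini-batch method SMG~\citep{liu}. First, the analysis of Chen~\citep{chen26} needs only $\cO(\epsilon^{-1})$ iterations, and by H\"older continuity of the direction~\citep{modo,more} a batch of size $\cO(\epsilon^{-4})$ gives CA distance $\epsilon$. The total is $\cO(\epsilon^{-5})$. Second, with linearly growing batches, the mean squared direction error averaged over $T$ iterations is $\tO(1/T)$~\citep[Table~1]{yang}. This gives an averaged CA distance $\epsilon$ from $\tO(\epsilon^{-4})$ samples.

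These bounds control the bias of the direction through its mean squared error. We show that the bias is much cheaper to control directly, and we determine its cost.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Samples & Counted & CA distance\\
\midrule
MoCo~\citep{moco} & $\tO(\epsilon^{-10})$ & worst case & $\epsilon$, averaged\\
MoDo~\citep{modo} & $\tO(\epsilon^{-8})$ & worst case & $\epsilon$, averaged\\
SDMGrad~\citep{xiao} & $\tO(\epsilon^{-6})$ & worst case & $\epsilon$, every step\\
SMG, fixed batch (from \citep{modo,chen26}) & $\cO(\epsilon^{-5})$ & worst case & $\epsilon$, every step\\
SMG, MoRe, growing batch (from \citep{chen26,more,yang}) & $\tO(\epsilon^{-4})$ & worst case & $\epsilon$, averaged\\
\midrule
ML-DMGrad (Theorem~\ref{th:exact}) & $\cO(\epsilon^{-3})$ & expected & $0$, every step\\
ML-DMGrad-T (Corollary~\ref{co:const}) & $\cO(\epsilon^{-3})$ & expected & $\epsilon$, every step\\
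Any descent method (Theorem~\ref{th:lower}) & $\Omega(\epsilon^{-3})$ & expected & $\le\epsilon$, every step\\
Any capped method (Proposition~\ref{pr:cap}) & $\widetilde\Omega(\epsilon^{-4})$ & worst case & $\le\epsilon$, every step\\
\bottomrule
\end{tabular}
\caption{Samples per objective needed for $\E\min_w\|\sum_iw_i\nabla L_i\|^2\le\epsilon$, with $K$ fixed. The CA distance is not squared. The first two rates are those tabulated in~\citep{xiao}.}
\end{table}

\subsection{Our Contributions}
\noindent\textbf{An unbiased CA direction.} We construct an exactly unbiased estimator of the CA direction with finite expected cost. It needs no nondegeneracy condition and no tail assumption beyond bounded variance.

\smallskip
\noindent\textbf{Improved complexity.} The resulting method, MultiLevel Direction-oriented Multi-objective Gradient descent (ML-DMGrad), improves the main theorem of~\citep{xiao} in three ways. The expected sample complexity falls from $\epsilon^{-6}$ to $\epsilon^{-3}$, its dependence on $K$ falls from $K^3$ to $\log K$, and the CA distance falls from $\epsilon$ to $0$. The bound is uniform in the regularization coefficient. A truncated variant, ML-DMGrad-T, has bounded variance and trades CA distance for samples.

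\smallskip
\noindent\textbf{Matching lower bound.} Among methods that satisfy the one-step descent inequality behind the analysis of SDMGrad, our trade-off is optimal up to $\log K$. The bounds match in the accuracy, the CA distance, the noise, the smoothness, the gradient bound and the initial gap. The lower bound allows smooth samples to be reused at any number of points, so it covers variance reduction.

\section{Related Works}
\textbf{Gradient-based MOO.} The bias of the stochastic direction has been reduced by growing batches~\citep{liu}, gradient tracking~\citep{moco}, double sampling~\citep{modo,xiao}, and batch sizes adapted to the norm of the direction (see~\citep{yang} and its references). Generalized smoothness is treated in~\citep{zhang,clipvr}, and variance reduction in~\citep{mocoplus,clipvr}. The direction is $1/2$-H\"older continuous~\citep{svaiter,modo}, this exponent is sharp~\citep{svaiter,more}, and the norm of the direction is Lipschitz~\citep{svaiter,chen26}. Lemma~\ref{le:pert} restates these continuity bounds in the form we need. Our way of using the Lipschitz norm to obtain descent is due to Chen~\citep{chen26}.

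\smallskip
\noindent\textbf{Multilevel estimation.} Randomized telescoping sums come from multilevel Monte Carlo~\citep{giles,rhee,blanchet}. They have been used in stochastic optimization~\citep{asi,hu} and for concave scalarizations in reinforcement learning~\citep{ganesh}. When accuracy $\delta$ costs $\delta^{-4}$, the generic construction attains bias $\delta$ and variance $v$ at cost $\delta^{-2}v^{-1}$; see~\citep{paing}. With $\delta=v=\epsilon$ and $\epsilon^{-1}$ iterations, this is still $\epsilon^{-4}$. Our gain comes from adapting the level distribution to the current stationarity measure, and from treating the highest levels through their first moment alone. The robust mean that we use is from~\citep{ny,hsu}.

\smallskip
\noindent\textbf{Lower bounds.} For one objective and a bounded-variance gradient oracle, the optimal rate is $\epsilon^{-2}$ in our normalization~\citep{arjevani}. We use two known statistical tools: the Hellinger bound on a change of expectation~\citep{derumigny}, and the connection between nonsmooth functionals and polynomial approximation~\citep{lepski}.

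\section{Preliminaries}
\subsection{Pareto Stationarity in MOO}
Let $\mathcal W$ be the probability simplex in $\R^K$, and let $G(\theta)$ be the matrix with columns $\nabla L_i(\theta)$. For a matrix $Q=(q_1,\dots,q_K)$, let $\pi(Q)$ be the point of least Euclidean norm in the convex hull of its columns. It is the only point $d$ of the hull such that
\begin{align}\label{opt}
\langle q_i-d,d\rangle\ge0\qquad\text{for all }i\in[K].
\end{align}
A point $\theta$ is Pareto stationary when $\pi(G(\theta))=0$.

\subsection{MGDA and Its Direction-oriented Variant}
Fix $\widetilde w\in\mathcal W$ and $\lambda\ge0$. Put $L_0=\sum_i\widetilde w_iL_i$ and $g_0=\nabla L_0$. The direction of~\citep{xiao} is $Gw_\lambda^*+\lambda g_0$, where $w_\lambda^*$ minimizes $\|Gw+\lambda g_0\|$ over $\mathcal W$. We absorb a factor $1+\lambda$ into the stepsize and define
\begin{align}\label{dir}
F_i=\frac{L_i+\lambda L_0}{1+\lambda},\qquad
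d(\theta)=\pi\big(\nabla F_1(\theta),\dots,\nabla F_K(\theta)\big)=\frac{G(\theta)w_\lambda^*+\lambda g_0(\theta)}{1+\lambda}.
\end{align}
MGDA is the case $\lambda=0$. Since $d(\theta)$ is a convex combination of the $\nabla L_i(\theta)$, we have $\|\pi(G(\theta))\|\le\|d(\theta)\|$. One \emph{sample} $\xi$ provides a stochastic gradient of every $L_i$, and hence of every $F_i$. Sample counts are therefore per objective, as in~\citep{xiao}.

\section{Our Method}
We define a sequence of increasingly accurate estimates of $d(\theta)$ and then combine them at random.

\subsection{Robust Estimates of the Direction}\label{se:levels}
The \emph{robust mean} of vectors $X_1,\dots,X_q$ is computed as follows. For each $X_a$, find the smallest closed ball centered at $X_a$ that contains more than $q/2$ of the vectors. Return an $X_a$ whose ball has the least radius.

Let $\sigma^2$ bound the gradient variance and let $C$ bound the gradient norms. For an accuracy $\tau\in(0,C]$, set
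\[
q=\max\{4,\lceil\log_2K\rceil\},\qquad b=\lceil288\sigma^2/\tau^2\rceil,\qquad n_\tau=qb.
\]
A \emph{level-$j$ estimate} $D_j$ at $\theta$ uses $q$ blocks of $16^jb$ fresh samples. For each $i$, let $\widehat g_i$ be the robust mean of the $q$ block averages of the stochastic gradients of $F_i$. Then $D_j=\pi(\widehat g_1,\dots,\widehat g_K)$. It costs $16^jn_\tau$ samples and one quadratic program in $K$ variables, which we take to be solved exactly.

\subsection{Proposed ML-DMGrad Algorithm}
Algorithm~\ref{alg} corrects a level-$0$ estimate by one randomly chosen difference of consecutive levels. A pilot estimate selects a level $J$ at which the remaining error is of order $\tau$. The levels up to $J$ form a term $U$ whose second moment is of order $\|d(\theta)\|^2+\tau^2$, which permits a constant stepsize. The levels above $J$ form a term $V$ that cancels the remaining bias. Its variance may be infinite, but its mean norm is of order $\tau$.

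\begin{algorithm}[H]
\caption{ML-DMGrad}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$, accuracy $\tau$, stepsize $\alpha$, horizon $T$
\FOR{$t=0,\dots,T-1$}
\STATE Draw independent level-$0$ estimates $\widetilde D$ and $D$ at $\theta_t$
\STATE Let $J\ge0$ be the least integer with $4^J\tau\ge\min\{\|\widetilde D\|,C\}$
\STATE Draw $I=j$ with probability $p_j=16^{-j}2^{-|j-J|}$ for $j\ge1$, and $I=0$ otherwise
\STATE If $I\ge1$, draw fresh $D_I,D_{I-1}$ at $\theta_t$ and set $Y=(D_I-D_{I-1})/p_I$; otherwise set $Y=0$
\STATE $U=D+Y\mathbf 1\{I\le J\}$ and $V=Y\mathbf 1\{I>J\}$
\STATE $\hd_t=U+V$ and $\theta_{t+1}=\theta_t-\alpha\hd_t$
\ENDFOR
\STATE \textbf{Output:} $\out$, uniform among $\theta_0,\dots,\theta_{T-1}$
\end{algorithmic}
\end{algorithm}

The draw of $I$ is well defined because $\sum_{j\ge1}p_j\le1/15$.

\subsection{ML-DMGrad with Truncation (ML-DMGrad-T)}
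The truncated variant takes $\hd_t=U$ and draws no correction when $I>J$. It has a small bias, but both its variance and its worst-case cost are bounded.

\section{Main Results}
\subsection{Definitions and Assumptions}
We use the assumptions of~\citep{xiao}, and state explicitly the finite initial gap that their proof uses.
\begin{assum}\label{as:1}
Each $\nabla L_i$ is $\ell$-Lipschitz, and $L_i(\theta_0)-\inf L_i\le\Delta$.
\end{assum}
\begin{assum}\label{as:2}
For all $i$ and $\theta$, $\E\nabla L_i(\theta;\xi)=\nabla L_i(\theta)$ and $\E\|\nabla L_i(\theta;\xi)-\nabla L_i(\theta)\|^2\le\sigma^2$, where $\sigma>0$.
\end{assum}
\begin{assum}\label{as:3}
For all $i$ and $\theta$, $\|\nabla L_i(\theta)\|\le C$.
\end{assum}
All three conditions are preserved by convex combinations, so the $F_i$ satisfy them with the same constants.

A \emph{method} performs updates $\theta_{t+1}=\theta_t-\alpha_t\hd_t$ for a fixed number $T$ of iterations and returns one of its iterates. Let $\mathcal F_t$ be generated by the samples and internal randomness used before iteration $t$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. The stepsize $\alpha_t>0$ is bounded and $\mathcal F_t$-measurable. Iteration $t$ draws an almost surely finite number $N_t$ of new independent samples, and may decide sequentially when to stop. The direction $\hd_t$ may use old and new samples, evaluated at any points. The total cost is $N=\sum_{t<T}N_t$.

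\begin{definition}
The output is an $\epsilon$-accurate Pareto stationary point if $\E\|\pi(G(\out))\|^2\le\epsilon$.
\end{definition}
\begin{definition}\label{de:ca}
A method has CA distance at most $\delta$ if $\|\E_t\hd_t-d(\theta_t)\|\le\delta$ almost surely for every $t$.
\end{definition}
These are the criteria of~\citep{xiao}, up to the factor $1+\lambda$ in \eqref{dir}. That paper conditions on $\theta_t$ alone; Definition~\ref{de:ca} implies the corresponding bound by Jensen's inequality.

The reason for following the CA direction is to make all objectives decrease together. We give this property a name.
\begin{definition}\label{de:desc}
A method has the $\epsilon$-descent property if, almost surely for all $t$ and $i$,
\[
\E_tF_i(\theta_{t+1})\le F_i(\theta_t)-\alpha_t\Big(\tfrac12\|d(\theta_t)\|^2-\epsilon\Big).
\]
\end{definition}
Theorem~1 of~\citep{xiao} is proved by summing such an inequality, with $1$ in place of $\frac12$ and tolerance $\tO(\epsilon)$.

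\subsection{Convergence Analysis with Nonconvex Objectives}
We begin with the bias, the moments and the cost of one iteration.
\begin{prop}\label{pr:est}
Let Assumptions~\ref{as:2} and~\ref{as:3} hold, let $0<\tau\le C$, and put $r=\|d(\theta_t)\|$. In iteration $t$ of Algorithm~\ref{alg}:
\begin{itemize}
\item[(a)] $\E_t[U+V]=d(\theta_t)$, $\ \|\E_tU-d(\theta_t)\|\le3\tau$, and $\E_t\|V\|\le8\tau$.
\item[(b)] $\E_t\|U\|^2\le450(r^2+\tau^2)$, and $\langle\nabla F_i(\theta_t),\E_tU\rangle\ge\frac34r^2-10\tau^2$ for all $i$.
\item[(c)] $\E_tN_t\le6n_\tau$. The truncated variant also satisfies $N_t\le64n_\tau C^2/\tau^2$ surely.
\end{itemize}
\end{prop}
Smoothness controls the effect of $U$ on the objectives, and Lipschitz continuity controls that of $V$. This gives our main theorem.

\begin{theo}[ML-DMGrad]\label{th:exact}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $\lambda\ge0$, and let $0<\epsilon\le\min\{C^2,\ell\Delta\}$. Take $\alpha=1/(900\ell)$, $T=\lceil3600\ell\Delta/\epsilon\rceil$ and $\tau=\epsilon/(40C)$. Then ML-DMGrad has CA distance $0$ and the $\epsilon$-descent property, and
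\[
\frac1T\sum_{t=0}^{T-1}\E\|d(\theta_t)\|^2\le\epsilon,\qquad
\E N=\cO\bigg(\frac{\ell\Delta}{\epsilon}\Big(1+\frac{\sigma^2C^2}{\epsilon^2}\Big)\log K\bigg).
\]
In particular, $\out$ is an $\epsilon$-accurate Pareto stationary point. The implied constant is absolute.
\end{theo}

\begin{theo}[ML-DMGrad-T]\label{th:trunc}
In the setting of Theorem~\ref{th:exact}, let $\delta>0$ and take instead $\tau=\min\{\delta/3,\sqrt\epsilon/7\}$. Then ML-DMGrad-T has CA distance at most $\delta$ and the $\epsilon$-descent property. It satisfies $\E_t\|\hd_t\|^2\le450(\|d(\theta_t)\|^2+\epsilon)$ and
\[
\frac1T\sum_{t=0}^{T-1}\E\|d(\theta_t)\|^2\le\epsilon,\qquad
\E N=\cO\bigg(\frac{\ell\Delta}{\epsilon}\Big(1+\frac{\sigma^2}{\epsilon}+\frac{\sigma^2}{\delta^2}\Big)\log K\bigg).
\]
\end{theo}

The next two corollaries cover the two regimes of $\lambda$ studied in~\citep{xiao}. They treat $\ell,\Delta,\sigma,C$ as constants.
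\begin{coro}[Constant $\lambda$]\label{co:const}
Run ML-DMGrad-T with $\delta=\epsilon$. If more than $6Tn_\tau C^2/\epsilon$ samples have been used at the start of an iteration, stop and return $\theta_0$. Every executed step has CA distance at most $\epsilon$ and bounded second moment, and the output is $2\epsilon$-accurate. The cost is $\cO(\epsilon^{-3}\log K)$ in expectation and $\cO(\epsilon^{-4}\log K)$ surely.
\end{coro}
Thus the same run also improves on the $\tO(K^3\epsilon^{-6})$ bound in the worst case.

\begin{coro}[Increasing $\lambda$]\label{co:inc}
Let $\lambda=C/\sqrt\epsilon$. Under either theorem, $\E\|\nabla L_0(\out)\|^2\le10\epsilon$. Measured for the unnormalized direction $Gw_\lambda^*+\lambda g_0$, the CA distance can be made $0$ with $\cO(\epsilon^{-3}\log K)$ expected samples, or at most $1$ with $\cO(\epsilon^{-2}\log K)$ expected samples.
\end{coro}
For comparison, Corollary~2 of~\citep{xiao} uses $\tO(K^2\epsilon^{-4})$ samples and has CA distance $\tO(\sqrt K)$.

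\subsection{Lower Bounds}
\begin{theo}[Expected cost]\label{th:lower}
There is an absolute constant $c>0$ such that the following holds. Let $\lambda=0$, $K\ge3$, $m=2$, $0<\epsilon\le c\min\{C^2,\ell\Delta\}$ and $0\le\delta\le c\sqrt\epsilon$. Suppose that, on every problem satisfying Assumptions~\ref{as:1}--\ref{as:3}, a method has CA distance at most $\delta$, has the $\epsilon$-descent property, and returns an $\epsilon$-accurate Pareto stationary point. Then on one such problem
\[
\E N\ge c\,\frac{\ell\Delta\sigma^2}{\epsilon\,(\delta+\epsilon/C)^2}.
\]
\end{theo}
When $\sigma^2\ge\epsilon$, this is matched up to a factor $\cO(\log K)$ by Theorem~\ref{th:exact} if $\delta\le\epsilon/C$, and by Theorem~\ref{th:trunc} otherwise. The cost therefore grows from $\epsilon^{-2}$ to $\epsilon^{-3}$ as $\delta$ decreases from order $\sqrt\epsilon$ to order $\epsilon$. It then stays at $\epsilon^{-3}$ down to $\delta=0$.

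The next result shows that a random sample size is needed to reach $\epsilon^{-3}$.
\begin{prop}[Worst-case cost]\label{pr:cap}
Let $\lambda=0$, $K\ge2$, $m=2$ and $\rho=\frac14\min\{C,\sqrt{\ell\Delta}\}$. Let $0<\delta\le M$ and $k=\lceil\log_2(8M/\delta)\rceil$, and assume $900k\delta^2\le\rho^2$. Suppose that, on every problem satisfying Assumptions~\ref{as:1}--\ref{as:3}, a method has CA distance at most $\delta$, $\E\|\hd_0\|\le M$, and $N_0\le n$ almost surely. Then
\[
n\ge\Big(\frac{\sigma\rho}{224\,k\,\delta^2}\Big)^2.
\]
\end{prop}
For $\delta=\epsilon$ and $M$ polynomial in $1/\epsilon$, the bound is $\widetilde\Omega(\epsilon^{-4})$. Both counts in Corollary~\ref{co:const} are thus optimal up to logarithms.

\subsection{Lower Sample Complexity but No Descent Guarantee}
Theorem~\ref{th:lower} is false without the descent property.
\begin{prop}\label{pr:free}
In the setting of Theorem~\ref{th:exact}, there is a method with CA distance $0$ that returns a $2\epsilon$-accurate Pareto stationary point and has $\E N=\cO\big(\frac{\ell\Delta}{\epsilon}(1+\frac{\sigma^2}{\epsilon})\log K\big)$.
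\end{prop}
If only the two criteria of~\citep{xiao} are imposed, the single-objective rate $\epsilon^{-2}$ is therefore attainable. However, this method removes its bias through very rare and very large steps, and a typical run is a plain mini-batch run. This is why we keep the descent property in the main theorem.

\section{Conclusion}
The CA direction can be followed without bias, and with expected descent of every regularized objective, at an expected cost of $\cO(\epsilon^{-3}\log K)$ samples per objective. The exponent $3$ is optimal for MGDA with three or more objectives. We leave open the lower bound for two objectives and whether the factor $\log K$ is necessary. Our results are theoretical, and we have not optimized the constants or run experiments.

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Notations for Technical Proofs}
We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $\mathbf e_1=(1,0)$. The $2\times2$ identity matrix is $\mathrm{Id}$, and $\mathrm{KL}$ is the Kullback--Leibler divergence. The \emph{gradient error} of a level-$j$ estimate at $\theta$ is $e_j=\max_i\|\widehat g_i-\nabla F_i(\theta)\|$.

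\section{Detailed Proofs for the Convergence Analysis}
We need two auxiliary lemmas. The first follows~\citep{svaiter,modo,chen26}. What matters for us is that its H\"older constant shrinks with $r$.
\begin{lemma}\label{le:pert}
Let $Q=(q_i)$ and $Q'=(q_i')$, and put $e=\max_i\|q_i-q_i'\|$, $d=\pi(Q)$, $d'=\pi(Q')$, $r=\|d\|$ and $r'=\|d'\|$. Then
\[
|r-r'|\le e,\qquad \|d-d'\|^2\le2re+e^2,\qquad \langle q_i,d'\rangle\ge\tfrac34r^2-10e^2\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
The first claim holds because $\|Qw-Q'w\|\le e$ for all $w\in\mathcal W$. By \eqref{opt},
\begin{align}\label{cross}
\langle q_i,d'\rangle\ge\langle q_i',d'\rangle-er'\ge r'^2-er'.
\end{align}
Taking a convex combination gives $\langle d,d'\rangle\ge r'^2-er'$. By symmetry, $\langle d,d'\rangle\ge r^2-er$. Adding these gives $\|d-d'\|^2\le e(r+r')\le2re+e^2$.

Finally, write $r'=r+z$ with $|z|\le e$. The right side of \eqref{cross} equals $r^2+(2z-e)r+z(z-e)$, which is at least $r^2-3er-e^2/4$. The last claim follows from $3er\le r^2/4+9e^2$.
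\end{proof}

\begin{lemma}\label{le:mom}
Under Assumption~\ref{as:2}, $\E e_j^2\le\tau^216^{-j}$.
\end{lemma}
\begin{proof}
This is the median-of-means argument of~\citep{ny,hsu}. Let $n=16^jb$ be the block size, and fix $i$ and $u>0$. Call a block average good if it is within $u$ of $\nabla F_i(\theta)$. The blocks are independent, and each is bad with probability at most $\sigma^2/(nu^2)$. So at least $q/2$ blocks are bad with probability at most $2^q(\sigma^2/(nu^2))^{q/2}$.

Suppose more than $q/2$ blocks are good. The ball of radius $2u$ around a good average contains all good averages, so the selected ball has radius at most $2u$. The selected ball contains more than half of the averages, hence a good one. Therefore $\|\widehat g_i-\nabla F_i(\theta)\|\le3u$.

A union bound over $K\le2^q$ objectives gives $\Pr(e_j>z)\le(z_0/z)^q$, where $z_0=12\sigma/\sqrt n$. Since $q\ge4$,
\[
\E e_j^2\le z_0^2+\int_{z_0}^\infty2z(z_0/z)^q\,dz=\frac{q}{q-2}z_0^2\le\frac{288\sigma^2}{16^jb}\le\tau^216^{-j}.\qedhere
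\]
\end{proof}

\subsection{Proof of Proposition~\ref{pr:est}}
\begin{proof}
All expectations are conditional on $\mathcal F_t$. Write $d=d(\theta_t)$, $\mu_j=\E D_j$ and $\nu^2=2\tau(r+\tau)$. Lemmas~\ref{le:pert} and~\ref{le:mom}, followed by Minkowski's inequality, give
\begin{align}\label{levels}
\E\|D_j-d\|^2\le2r\tau4^{-j}+\tau^216^{-j}\le\nu^24^{-j},\qquad
\E\|D_j-D_{j-1}\|^2\le9\nu^24^{-j}.
\end{align}

\emph{The pilot.} Put $\widetilde r=\min\{\|\widetilde D\|,C\}$ and $R=4^J\tau$. By the choice of $J$,
\[
\max\{\tau,\widetilde r\}\le R\le\max\{\tau,4\widetilde r\}\le4C.
\]
Let $\widetilde e$ be the gradient error of the pilot, so that $\E\widetilde e\le\tau$. Since $r\le C$, Lemma~\ref{le:pert} gives $|\widetilde r-r|\le\widetilde e$. Hence $R\le\tau+4r+4\widetilde e$ and $(r+\tau)/R\le2+\widetilde e/\tau$. Taking expectations and using Jensen's inequality,
\begin{align}\label{pilot}
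\E R\le5(r+\tau),\qquad \E[\nu2^{-J}]=\tau\,\E\sqrt{2(r+\tau)/R}\le\sqrt6\,\tau.
\end{align}

\emph{Part (a).} The remaining estimates use samples independent of the pilot. Therefore
\[
\E[U\mid J]=\mu_0+\sum_{j=1}^J(\mu_j-\mu_{j-1})=\mu_J,\qquad
\E\big[\|V\|\bigm|J\big]=\sum_{j>J}\E\|D_j-D_{j-1}\|\le3\nu2^{-J}.
\]
In particular $V$ is integrable. By \eqref{levels}, $\|\mu_j-d\|\le\nu2^{-j}\to0$. So $\E[V\mid J]=\sum_{j>J}(\mu_j-\mu_{j-1})=d-\mu_J$, and $\E[U+V]=d$. By \eqref{pilot}, $\|\E U-d\|\le\sqrt6\tau\le3\tau$ and $\E\|V\|\le3\sqrt6\tau\le8\tau$.

\emph{Part (b).} For $1\le j\le J$ we have $1/p_j=8^j2^J$. Hence
\[
\E\big[\|U-D\|^2\bigm|J\big]=\sum_{j=1}^J\frac{\E\|D_j-D_{j-1}\|^2}{p_j}
\le9\nu^22^J\sum_{j=1}^J2^j\le18\nu^24^J=36(r+\tau)R.
\]
By \eqref{pilot}, $\E\|U-D\|^2\le180(r+\tau)^2$. The two lemmas also give $\E\|D\|^2\le(r+\tau)^2$. Therefore
\[
\E\|U\|^2\le(1+\sqrt{180})^2(r+\tau)^2\le450(r^2+\tau^2).
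\]
The last claim of Lemma~\ref{le:pert} gives $\langle\nabla F_i(\theta_t),\mu_j\rangle\ge\frac34r^2-10\tau^2$ for every $j$. The same bound holds for $\E U=\E\mu_J$.

\emph{Part (c).} Given $J$, the expected cost is at most
\[
n_\tau\Big(2+\sum_{j\ge1}p_j(16^j+16^{j-1})\Big)=n_\tau\Big(2+\frac{17}{16}\sum_{j\ge1}2^{-|j-J|}\Big)\le6n_\tau.
\]
The truncated variant uses at most $(2+2\cdot16^J)n_\tau\le4n_\tau R^2/\tau^2\le64n_\tau C^2/\tau^2$ samples.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exact}}
\begin{proof}
We have $\tau\le C$ because $\epsilon\le C^2$. Proposition~\ref{pr:est}(a) shows that the CA distance is $0$. Since $F_i$ is $C$-Lipschitz and $\ell$-smooth,
\begin{align*}
F_i(\theta_{t+1})&\le F_i(\theta_t-\alpha U)+C\alpha\|V\|\\
&\le F_i(\theta_t)-\alpha\langle\nabla F_i(\theta_t),U\rangle+\frac{\ell\alpha^2}{2}\|U\|^2+C\alpha\|V\|.
\end{align*}
Apply Proposition~\ref{pr:est} and use $450\ell\alpha/2=1/4$. This gives
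\begin{align}\label{step}
\E_tF_i(\theta_{t+1})\le F_i(\theta_t)-\frac\alpha2\|d(\theta_t)\|^2+\alpha(11\tau^2+8C\tau).
\end{align}
For our choice of $\tau$, $11\tau^2+8C\tau\le11\epsilon/1600+\epsilon/5\le\epsilon/4$. This proves the descent property. All $F_i(\theta_t)$ are integrable, since $F_i$ is Lipschitz and the steps have bounded mean norm. Summing \eqref{step} gives
\begin{align}\label{sum}
\frac1T\sum_{t=0}^{T-1}\E\|d(\theta_t)\|^2\le\frac{2\Delta}{\alpha T}+\frac\epsilon2\le\epsilon.
\end{align}
Finally, $\E N\le6Tn_\tau$, where $T=\cO(\ell\Delta/\epsilon)$ and $n_\tau=\cO((1+\sigma^2/\tau^2)\log K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:trunc}}
\begin{proof}
Proposition~\ref{pr:est} gives the CA distance, the second moment bound and $\E N\le6Tn_\tau$. Since $V$ is absent, \eqref{step} holds without the term $8C\tau$. As $11\tau^2\le11\epsilon/49\le\epsilon/4$, the descent property and \eqref{sum} follow as before.
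\end{proof}

\subsection{Proof of Corollary~\ref{co:const}}
\begin{proof}
Couple the stopped run with the full run. The full run has $\E N\le6Tn_\tau$, so stopping has probability at most $\epsilon/C^2$ by Markov's inequality. Since $\|d\|\le C$ everywhere, stopping adds at most $\epsilon$ to $\E\|d(\out)\|^2$. The decision to stop is $\mathcal F_t$-measurable, so the executed steps keep their conditional laws. By Proposition~\ref{pr:est}(c), the cost never exceeds
\[
6Tn_\tau C^2/\epsilon+64n_\tau C^2/\tau^2=\cO(\epsilon^{-4}\log K).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{co:inc}}
\begin{proof}
By \eqref{dir}, $\lambda g_0=(1+\lambda)d-Gw_\lambda^*$. Since $\lambda=C/\sqrt\epsilon\ge1$, this gives $\|g_0\|\le2\|d\|+\sqrt\epsilon$, and so $\|g_0\|^2\le8\|d\|^2+2\epsilon$. Now apply Theorem~\ref{th:exact}, or Theorem~\ref{th:trunc} with $\delta=1/(1+\lambda)=\Theta(\sqrt\epsilon)$.
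\end{proof}

\section{Detailed Proofs for the Lower Bounds}
We use the following standard inequality; compare~\citep{derumigny}.
\begin{lemma}\label{le:hell}
For probability measures $P,P'$ and a variable $Z$ that is square integrable under both,
\[
(\E_{P'}Z-\E_PZ)^2\le2(\E_PZ^2+\E_{P'}Z^2)\,\mathrm{KL}(P\|P').
\]
\end{lemma}
\begin{proof}
Let $p,p'$ be densities. By Cauchy--Schwarz, the left side is at most
\[
\int Z^2(\sqrt p+\sqrt{p'})^2\cdot\int(\sqrt p-\sqrt{p'})^2.
\]
The first factor is at most $2(\E_PZ^2+\E_{P'}Z^2)$. For the second, $-\log x\ge1-x$ gives $\mathrm{KL}(P\|P')=-2\E_P\log\sqrt{p'/p}\ge2-2\int\sqrt{pp'}=\int(\sqrt p-\sqrt{p'})^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
We build a long valley with the following feature. At each of its points, changing one gradient by an amount of order $s^2$ moves the CA direction across the valley by at least $s$. A nearly unbiased method must then either draw many samples or take noisy steps across the valley. The descent property limits the noise.

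\begin{proof}
\textbf{Step 1: normalization.} For $\beta,\gamma>0$, replace each loss $L_i(\theta;\xi)$ by $(\beta/\gamma)L_i(\gamma\theta;\xi)$. This maps
\[
(\ell,\Delta,C,\sigma,\epsilon,\delta,\alpha_t)\mapsto\big(\beta\gamma\ell,\ \beta\Delta/\gamma,\ \beta C,\ \beta\sigma,\ \beta^2\epsilon,\ \beta\delta,\ \alpha_t/(\beta\gamma)\big),
\]
and preserves the hypotheses and the conclusion. So we may assume $\ell=2$, $\epsilon=1/8$ and, after a translation, $\theta_0=0$. Put $\Gamma=C/2$ and $X=\Delta/3$. By taking $c$ small, we may assume that $\Gamma$ and $X$ exceed, and that $\delta$ is below, any fixed positive constants. In particular, $\Gamma\ge40$ and $X\ge25$.

\medskip\noindent
\textbf{Step 2: the instances.} Write $\theta=(x,y)$. Let $\Phi(\theta)=f(x)+\psi(y)$, where $f(0)=\psi(0)=0$ and
\[
f'(x)=\begin{cases}\max\{-8,x-1\},&x\le0,\\-1,&0\le x\le X,\\ \min\{1,x-X-1\},&x\ge X,\end{cases}
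\qquad \psi'(y)=\max\{-\Gamma,\min\{y,\Gamma\}\}.
\]
Both $f$ and $\psi$ are convex and $1$-smooth. The function $f$ lies above its tangent lines $-8x-49/2$, $\,-x$, $\,-X-1/2$ and $x-2X-2$. Also $\psi(y)\ge\max\{0,|y|-1/2\}$. Hence
\begin{align}\label{coercive}
\Phi(\theta)\ge8x^--2X,\qquad \Phi(\theta)\ge|x|+|y|-3X.
\end{align}

Fix a $2$-periodic, twice continuously differentiable function $a$ with $a(z)=\exp(z)$ on $[0,1]$. Fix a smooth, compactly supported function $\chi$ with $\chi(y)=y$ on $[-20,20]$. Let
\[
v(x)=\max\{1,-f'(x)\}\in[1,8],\qquad u(x)=\int_0^x\frac{dz}{v(z)}.
\]
For $k=1,2$, put $a_k(z)=a(z+k)$ and
\[
H_k(x,y)=a_k(u(x))\chi(y)-20\int_0^{u(x)}|a_k(z)-a_k'(z)|\,dz.
\]
Put $H_i=0$ for $i\ge3$. With $a_k$ and $a_k'$ evaluated at $u(x)$,
\begin{align}\label{gradH}
\nabla H_k(x,y)=\Big(\frac{a_k'\chi(y)-20|a_k-a_k'|}{v(x)},\ a_k\chi'(y)\Big).
\end{align}
The functions $u$ and $1/v$ are $1$-Lipschitz. So there is an absolute constant $A\ge1$ such that each $\nabla H_i$ is bounded by $A$ and is $A$-Lipschitz. Define
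\[
B=512,\qquad s=4\delta+16B/\Gamma,\qquad \eta=6A^2s^2.
\]
For small $c$ we have $As\le1/6$, and therefore $\eta\le As$ and $\delta\le1/24$.

A sample is $\xi=(\xi_1,\dots,\xi_K)$, where the $\xi_i\in\R^2$ are independent Gaussian vectors with covariance $\frac{\sigma^2}{2}\mathrm{Id}$. The losses are
\[
L_i(\theta;\xi)=\Phi(\theta)+sH_i(\theta)+\langle\xi_i,\theta\rangle.
\]
In instance $P^0$ all means are zero. In instance $P^k$, for $k=1,2$, the mean of $\xi_k$ is $\eta\mathbf e_1$ and the other means are zero. We let the method observe $\xi$ itself, so it can evaluate each sample anywhere.

In all three instances the objectives are $2$-smooth, their gradients have norm at most $8+\Gamma+1/3\le C$, and the gradient variance is $\sigma^2$. Each objective vanishes at $0$ and differs from $\Phi$ by at most $(|x|+|y|)/3$. By \eqref{coercive} it is at least $-3X=-\Delta$. So Assumptions~\ref{as:1}--\ref{as:3} hold. Note that $L_3=\Phi$ in all three instances.

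\medskip\noindent
\textbf{Step 3: the CA direction in the valley.} Let $\mathcal S=\{x\le X,\ |y|\le20\}$, and fix $\theta\in\mathcal S$. Put $g=\nabla\Phi(\theta)=(-v(x),y)$ and $h_i=\nabla H_i(\theta)$. By \eqref{gradH},
\[
\langle h_k,g\rangle=(a_k-a_k')y+20|a_k-a_k'|\ge0\qquad(k=1,2).
\]
Under $P^0$ we have $g=\nabla L_3(\theta)$, so \eqref{opt} shows that $d(\theta)=g$.

Choose $k=k(\theta)\in\{1,2\}$ with $u(x)+k\in[0,1]+2\mathbb Z$. For this $k$ we have $a_k=a_k'\ge1$. Thus $\langle h_k,g\rangle=0$, and the second coordinate of $h_k$ is at least $1$. Under $P^k$ the gradient of $L_k$ is $g'=g+sh_k+\eta\mathbf e_1$. For $i\ne k$,
\begin{align*}
\langle g+sh_i-g',g'\rangle
&=s\langle h_i,g\rangle+\eta v(x)+\big\langle s(h_i-h_k)-\eta\mathbf e_1,\ sh_k+\eta\mathbf e_1\big\rangle\\
&\ge\eta-(3As)(2As)=0.
\end{align*}
So $d(\theta)=g'$ under $P^k$, by \eqref{opt}. Its second coordinate exceeds that of $g$ by at least $s$.

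\medskip\noindent
\textbf{Step 4: the cost of one step in the valley.} We claim that, $P^0$-almost surely on $\{\theta_t\in\mathcal S\}$,
\begin{align}\label{onestep}
\E^0_tN_t\ge\frac{\alpha_t\sigma^2}{1152BA^4s^2}.
\end{align}
The history contains almost surely finitely many Gaussian samples under each instance. So $P^0,P^1,P^2$ have the same null sets in $\mathcal F_t$. For $P^0$-almost every history, the next step therefore satisfies Definitions~\ref{de:ca} and~\ref{de:desc} under all three instances. Fix such a history with $\theta_t\in\mathcal S$. Write $k=k(\theta_t)$, $\alpha=\alpha_t$ and $g=\nabla\Phi(\theta_t)$, and let $Z$ be the second coordinate of $\hd_t$.

Since $|y_t|\le20\le\Gamma/2$, the function $\psi$ equals $y^2/2$ within distance $\Gamma/2$ of $y_t$. Together with the convexity of $f$ and $\psi$, this gives
\[
\Phi(\theta_{t+1})-\Phi(\theta_t)\ge-\alpha\langle g,\hd_t\rangle+\min\Big\{\frac{\alpha^2Z^2}{2},\frac{\Gamma\alpha|Z|}{4}\Big\}.
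\]
Under both $P^0$ and $P^k$, the left side has conditional mean at most $\alpha/8$, by the descent property for $L_3$. Moreover $\|g\|\le22$ and $\|\E_t\hd_t\|\le\|g\|+2As+\delta\le23$. So under both instances the minimum has conditional mean at most $\alpha(1/8+22\cdot23)\le B\alpha$. With $\bar Z=Z\mathbf 1\{\alpha|Z|\le\Gamma/2\}$, we obtain under both instances
\[
\E_t\bar Z^2\le2B/\alpha,\qquad \E_t|Z-\bar Z|\le4B/\Gamma.
\]
Step 3 and the bound on the CA distance now give
\[
\E_t^k\bar Z-\E_t^0\bar Z\ge s-2\delta-8B/\Gamma=s/2.
\]

We may assume $\E_t^0N_t<\infty$. The log-likelihood ratio of $P^0$ to $P^k$ for one sample has $P^0$-mean $\eta^2/\sigma^2$. By Wald's identity, the divergence between the two conditional laws of everything drawn in iteration $t$ is $(\eta^2/\sigma^2)\E_t^0N_t$. Lemma~\ref{le:hell} yields
\[
\frac{s^2}{4}\le\frac{8B}{\alpha}\cdot\frac{\eta^2}{\sigma^2}\,\E_t^0N_t.
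\]
Substituting $\eta=6A^2s^2$ proves \eqref{onestep}.

\medskip\noindent
\textbf{Step 5: the time spent in the valley.} We now work under $P^0$. Let $\kappa$ be the first $t\le T$ with $x_t>X$, or $T$ if there is none. Put
\[
\mathcal T=\E\sum_{t<\kappa}\alpha_t,\qquad \mathcal T'=\E\sum_{t<\kappa}\alpha_t\mathbf 1\{|y_t|>20\}.
\]
The stepsizes are bounded, so the descent property and \eqref{coercive} show that every $\Phi(\theta_t)$ and $\theta_t$ is integrable.

When $x\le X$, the first coordinate of every gradient lies in $[-49/6,-5/6]$, and so does that of $d(\theta)$. This has two consequences. First, $\|d(\theta)\|^2\ge1/4$ there. Since $\E\|d(\out)\|^2\le1/8$ and $\out$ is an iterate, $\Pr(x_\kappa>X)\ge1/2$. Second, $\E_t[x_{t+1}-x_t]\le9\alpha_t$ for $t<\kappa$, so $\E x_\kappa\le9\mathcal T$.

Sum the descent inequality for $\Phi$ over $t<\kappa$ and apply the first bound in \eqref{coercive}:
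\begin{align}\label{budget}
8\E x_\kappa^-+\frac12\E\sum_{t<\kappa}\alpha_t\|d(\theta_t)\|^2\le2X+\frac{\mathcal T}{8}.
\end{align}
It follows that
\[
\frac X2\le\E x_\kappa^+=\E x_\kappa+\E x_\kappa^-\le9\mathcal T+\frac X4+\frac{\mathcal T}{64},
\]
so $X\le40\mathcal T$. When $|y|>20$, the second coordinates of all the gradients have the same sign and absolute value at least $19$, so $\|d(\theta)\|\ge19$. Thus \eqref{budget} gives $\frac{361}{2}\mathcal T'\le81\mathcal T$, and $\mathcal T'\le\mathcal T/2$. We conclude that
\[
\E\sum_{t<T}\alpha_t\mathbf 1\{\theta_t\in\mathcal S\}\ge\mathcal T-\mathcal T'\ge\frac{X}{80}.
\]
Combining this with \eqref{onestep} gives
\[
\E N\ge\frac{X\sigma^2}{80\cdot1152\,BA^4s^2}.
\]
In our normalization $X=\ell\Delta/(48\epsilon)$ and $s=4\delta+256B\epsilon/C$, which proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:cap}}
We use two classical results of Bernstein.
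\begin{itemize}
\item[(B1)] Suppose $\phi$ is real on $[-h,h]$, and is analytic with $|\phi|\le M'$ inside the ellipse with foci $\pm h$ and semi-axes $5h/4$ and $3h/4$. Then some real polynomial of degree at most $k$ is within $2M'2^{-k}$ of $\phi$ on $[-h,h]$~\citep[Theorem~8.2]{trefethen}.
\item[(B2)] A polynomial $p$ of degree at most $k$ satisfies $|p'(z)|\le k\max_{[-h,h]}|p|/\sqrt{h^2-z^2}$ for $z\in(-h,h)$.
\end{itemize}
\begin{proof}
Take $\theta_0=0$. Let $\Psi$ be the radial Huber function with $\Psi(0)=0$ whose gradient is the projection of $\ell\theta$ onto the ball of radius $2\rho$. Put $s=4\delta\le\rho/2$ and $\eta=2s^2/\rho\le\rho/2$. For real $z$ with $|z|\le\rho/2$, let
\[
L_i(\theta;\xi)=\Psi(\theta)+\langle\xi_i,\theta\rangle,\qquad \xi_i\sim\mathcal N\big(q_i,\tfrac{\sigma^2}{2}\mathrm{Id}\big)\ \text{independently},
\]
where $q_1=(\rho-z,s)$ and $q_i=(\rho,0)$ for $i\ge2$. We have $\|q_i\|\le2\rho$. The objectives are $\ell$-smooth, their gradients have norm at most $4\rho\le C$, and their initial gaps are $\|q_i\|^2/(2\ell)\le\Delta$. So the assumptions hold.

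The second coordinate of $d(\theta_0)$ always lies in $[0,s]$. By \eqref{opt}, it is $0$ when $z=0$. It is $s$ when $z=\eta$, because then $\langle q_2-q_1,q_1\rangle=\eta(\rho-\eta)-s^2\ge0$. Let $Z$ be the second coordinate of $\hd_0$, and let $\phi(z)=\E^zZ$ be its mean in instance $z$. The bound on the CA distance gives
\begin{align}\label{phi}
|\phi|\le5\delta\ \text{ on }[-\rho/2,\rho/2],\qquad \phi(\eta)-\phi(0)\ge2\delta.
\end{align}
In particular $\phi$ is not constant, so $n\ge1$.

By adding unused samples, we may assume that exactly $n$ are drawn. Let $\zeta_1,\dots,\zeta_n$ be the first coordinates of their components $\xi_1$, and put $\Lambda=2\sigma^{-2}\sum_j(\rho-\zeta_j)$. The Gaussian likelihood ratio gives
\[
\phi(z)=\E^0\big[Z\exp(z\Lambda-nz^2/\sigma^2)\big].
\]
This integral converges absolutely at $z=\pm\rho/2$. It therefore extends analytically to the strip $|\mathrm{Re}\,z|<\rho/2$, where
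\[
|\phi(z)|\le\exp\big(n(\mathrm{Im}\,z)^2/\sigma^2\big)\,\E^{\mathrm{Re}\,z}|Z|\le M\exp\big(n(\mathrm{Im}\,z)^2/\sigma^2\big).
\]
Let $h=\min\{\sigma/\sqrt n,\rho/4\}$. The ellipse in (B1) lies in the strip, and $|\phi|\le M\exp(9/16)\le2M$ inside it. So there is a polynomial $p$ of degree at most $k$ with $|p-\phi|\le4M2^{-k}\le\delta/2$ on $[-h,h]$. By \eqref{phi}, $|p|\le6\delta$ on that interval.

If $\eta\le h/2$, then \eqref{phi} and (B2) give $\delta\le p(\eta)-p(0)\le7k\delta\eta/h$, so $h\le7k\eta$. If $\eta>h/2$, the same bound is immediate. By hypothesis, $7k\eta=224k\delta^2/\rho<\rho/4$. Hence $h=\sigma/\sqrt n\le224k\delta^2/\rho$, as claimed.
\end{proof}

\section{Lower Sample Complexity without Descent}
\subsection{Proof of Proposition~\ref{pr:free}}
\begin{proof}
Take $\alpha$, $T$ and $\tau$ from Theorem~\ref{th:exact}. Let $\tau'=\sqrt\epsilon/7$ and $p=\min\{\epsilon/(TC^2),1/n_\tau\}$. In iteration $t$, draw a level-$0$ estimate $D'$ with accuracy $\tau'$. With probability $1-p$, set $\hd_t=D'$. With probability $p$, also draw $U+V$ as in Algorithm~\ref{alg} with accuracy $\tau$, and set
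\[
\hd_t=D'+(U+V-D')/p.
\]
Then $\E_t\hd_t=\E_t[U+V]=d(\theta_t)$. The expected cost of an iteration is at most $n_{\tau'}+6pn_\tau\le n_{\tau'}+6$, which gives the bound on $\E N$.

By Lemmas~\ref{le:pert} and~\ref{le:mom}, $D'$ satisfies the two bounds of Proposition~\ref{pr:est}(b) with $\tau'$ in place of $\tau$. As in the proof of Theorem~\ref{th:trunc}, the run that always uses $D'$ therefore satisfies \eqref{sum}. Our run can be coupled to agree with it except on an event of probability at most $pT\le\epsilon/C^2$. Since $\|d\|\le C$ everywhere, $\E\|d(\out)\|^2\le2\epsilon$.
\end{proof}

\end{document}
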